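# Fast Exact Robust Shortest Paths for Small Budgets and Randomly Perturbed Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that exact robust shortest paths can be computed and preprocessed almost as fast as ordinary ones, provided the uncertainty budget is small and the nominal lengths carry some Gaussian noise.

In the model of Bertsimas and Sim each of $m$ arcs has a nominal length and a deviation. A path is charged its nominal length plus its $\Gamma$ largest deviations. The classical algorithm solves one shortest path problem per distinct deviation. Hansknecht, Richter and Stiller expect this overhead to be necessary in general, and they found no way to benefit from preprocessing.

Let an adversary choose a digraph, base lengths, and deviations of at most $\rho$ times the base lengths. Each length then receives independent Gaussian noise of relative size $\sigma\le 1/\sqrt{2\ln 2m}$, conditioned on staying positive. We prove that all paths between two vertices are summarized exactly by a piecewise linear function with at most $B=\tilde{\mathcal O}(\Gamma^2\rho/\sigma)$ pieces in expectation. Here $\tilde{\mathcal O}$ hides logarithms of $m$ and of the spread of the deviations. This gives all robust distances from one source in expected time $\mathcal O(Bm\log m)$. It also makes separator-based distance labels robust at an expected factor $\mathcal O(B)$ in space and query time, whereas polynomial label size can be necessary without noise. Under the same noise, every binary linear problem with a fixed number $K$ of budgets, each at most $\Gamma$ and on disjoint sets of variables, reduces to $\tilde{\mathcal O}(\Gamma\rho/\sigma)^K$ nominal problems in expectation.

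For a single pair of vertices the shape of the noise is irrelevant. If the deviations lie in $[0,1]$ and the lengths are independent and positive with densities at most $\phi$, expected time $\mathcal O((1+\Gamma\phi)\,m\log^2 m)$ suffices.

**Keywords and phrases** Shortest Paths, Robust Optimization, Smoothed Analysis, Distance Labels

## 1 Introduction

We give exact algorithms for the robust shortest path problem whose expected overhead over the nominal problem, on randomly perturbed inputs, does not depend on the number of distinct deviations.

Fast route planning rests on the fact that a single number summarizes all paths between two vertices. Dijkstra's algorithm propagates such numbers, and preprocessing stores them in shortcuts or labels. Cost-robustness in the sense of Bertsimas and Sim [4] destroys this property, because the best way to an intermediate vertex depends on the deviations met later. The standard remedy is to enumerate a threshold $\theta$ over the set $\Theta$ consisting of $0$ and all deviations. This multiplies time, and the space of any preprocessing, by up to $m+1$.

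Hansknecht, Richter and Stiller [10] accelerate this enumeration by a factor of up to 45 on a road network. They also describe three obstacles. They believe that about $|\Theta|$ shortest path computations are needed in general. They refute a claim of Poss [14] that dynamic programs become robust at a factor of $\Gamma$. Finally, their attempts at preprocessing did not significantly reduce query times.

For small budgets, all three obstacles disappear under smoothed analysis. We leave the graph and the deviations to an adversary, so $|\Theta|$ may still equal $m+1$, and perturb only the nominal lengths. The single number is replaced by a function of $\theta$ that we call the *profile*. Our main theorem says that profiles have few pieces.

### 1.1 Our contribution

All algorithms are deterministic and exact on every input with positive lengths. Randomness enters only their analysis. Let $\hat d$ be the ratio of the largest to the smallest positive deviation. The first four results are stated here for the Gaussian model of the abstract. They hold more generally under the tail condition (1) below.

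- The profile of any fixed family of feasible solutions has expected size at most $B=\mathcal O(\Gamma^2\rho\,\sigma^{-1}\log^{3/2}m\,\log 2\hat d)$ (Theorem 5). Hence a $(\min,+)$ dynamic program over 0/1 solutions becomes robust at an expected factor $\mathcal O(B)$.
- The robust distances from one source to all vertices, for all budgets up to $\Gamma$, can be computed in expected time $\mathcal O(Bm\log m)$ (Theorem 8).
- Given an elimination forest of depth $h$, preprocessing in expected time $\mathcal O(hBm\log m)$ allows exact robust distance queries in expected time $\mathcal O(hB)$ (Theorem 9).
- For any binary linear problem with a fixed number $K$ of budgets of size at most $\Gamma$ on disjoint sets of variables, $\tilde{\mathcal O}(\Gamma\rho/\sigma)^K$ nominal problems suffice in expectation (Theorem 11). Enumeration takes order $m^K$.
- For deviations in $[0,1]$ and independent positive lengths with arbitrary densities bounded by $\phi$, one robust shortest $(s,t)$-path can be found in expected time $\mathcal O((1+\Gamma\phi)m\log^2m)$ (Theorem 12).

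The factor $B$ is polylogarithmic in $m$ whenever $\Gamma$, $\rho$ and $1/\sigma$ are and $\hat d$ is polynomial. Theorem 10 shows that, for labels, its dependence on $\sigma$ is optimal up to logarithms and a density bound cannot replace the tail condition.

### 1.2 Organization of this paper

Section 2 introduces the noise model and profiles, and Section 3 bounds the size of a profile. Section 4 computes all profiles from one source, which Section 5 uses for preprocessing. Section 6 treats general problems with several budgets. Section 7 handles arbitrary bounded densities by pruning the graph. Two proofs are deferred to the appendix.

### 1.3 Related work

The bound of $m+1$ nominal problems in [4] was lowered to $m-\Gamma+2$ by Álvarez-Miranda, Ljubić and Toth [1] and to $\lceil(m-\Gamma)/2\rceil+1$ by Lee and Kwon [12]. Poss [15] extended the enumeration to a fixed number $K$ of knapsack constraints, using $\mathcal O(m^K)$ nominal problems. Branching on intervals of thresholds is used in [10] and was developed further by Büsing, Gersing and Koster [5]. Both papers demonstrate the savings experimentally. Section 6 uses the same branching scheme with a bound suited to our analysis.

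Smoothed analysis is due to Spielman and Teng [18]. Polynomial smoothed bounds are known for the breakpoints of parametric shortest paths [13] and for Pareto sets (see [16]). Our applications need bounds polylogarithmic in $m$. Beier and Vöcking [3] bound the gap between the two best solutions of a perturbed binary problem, and Friedlander [8] gives bounds specific to Gaussian noise. This gap can be of order $\sigma/m$. We work at a much coarser scale, where near-optimal solutions can be very numerous, and count only their elements of largest deviation. The step from $\Gamma=1$ to general $\Gamma$ uses the sampling technique of Clarkson and Shor [6].

The algorithms adapt known designs. Section 4 is a parametric sweep in the style of Karp and Orlin [11]. Section 5 builds on separator-based labels [9], which are closely related to customizable contraction hierarchies [7]. Section 7 combines Lagrangian arc elimination, known from constrained shortest paths [2], with the isolation argument of [3].

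## 2 The robust shortest path problem

Let $D=(V,A)$ be a digraph with $n$ vertices, none of them isolated, and $m\ge2$ arcs. Parallel arcs are allowed. Each arc has a length $c(a)>0$ and a deviation $d(a)\ge0$, and the budget $\Gamma$ is a positive integer. We assume that some deviation is positive. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive deviation, and $\hat d:=d_{\max}/d_{\min}$. Arithmetic on reals has unit cost, and $\log$ is the binary logarithm.

Fix an order of $A$ by non-increasing deviation. For a set or multiset $x$ of arcs, $\operatorname{top}(x)$ consists of its first $\Gamma$ elements, or of all elements if there are fewer. The *robust cost* of $x$ is
$$R_\Gamma(x):=c(x)+\sum_{a\in\operatorname{top}(x)}d(a).$$
The robust distance from $s$ to $t$ is the least robust cost of an $(s,t)$-path. We write $y^+:=\max(y,0)$ and $c_\theta(a):=c(a)+(d(a)-\theta)^+$.

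▶ **Theorem 1** (Bertsimas and Sim [4]). *We have $R_\Gamma(x)=\min_{\theta\ge0}\,(\Gamma\theta+c_\theta(x))$. The minimum is attained at the $\Gamma$-th largest deviation in $x$, or at $0$ if $|x|<\Gamma$.*

### 2.1 The noise model

The graph and the deviations are fixed, and the lengths are independent random variables. For $0<\kappa\le1$ we call the lengths *$\kappa$-smooth* if
$$\Pr[c(a)\le y+2\kappa d(a)]\ \le\ 2\Pr[c(a)<y]+\frac1m \tag{1}$$
for all $y\in\mathbb R$ and all $a$ with $d(a)>0$. Informally, the lower tail of $c(a)$ does not end abruptly on the scale $\kappa d(a)$.

▶ **Lemma 2.** *Let $\rho\ge1$, $z:=\sqrt{2\ln 2m}$ and $0<\sigma\le1/z$. Let $\bar c(a)>0$ and $d(a)\le\rho\,\bar c(a)$. Let $c(a)=\bar c(a)(1+\sigma\xi_a)$ with independent standard Gaussians $\xi_a$, conditioned on $c(a)>0$. Then the lengths are $\kappa$-smooth for $\kappa=\sigma/(3\rho(z+1))$.*

The proof is in Appendix A.

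### 2.2 Profiles

The *profiles* of $x$ and of a finite nonempty family $X$ are the following functions of $\theta\ge0$:
$$F_x(\theta):=c(x)+\sum_{a\in\operatorname{top}(x)}(d(a)-\theta)^+,\qquad F_X(\theta):=\min_{x\in X}F_x(\theta).$$
They are continuous and piecewise linear, with slopes in $\{-\Gamma,\dots,0\}$. The *size* $|F_X|$ is the number of maximal linear pieces. The robust optimum over $X$ is $F_X(0)$.

To concatenate profiles we use the operator
$$(\operatorname{env}G)(\theta):=\min_{\theta'\ge\theta}\big(G(\theta')+\Gamma(\theta'-\theta)\big).$$
It is monotone and idempotent, and it commutes with pointwise minima. Let $x+y$ denote the union of multisets.

▶ **Lemma 3.** *We have $F_{x+y}=\operatorname{env}(F_x+F_y)$. Moreover, for every budget $\gamma\in\{1,\dots,\Gamma\}$,*
$$R_\gamma(x+y)=\min_{\theta\ge0}\big(\gamma\theta+F_x(\theta)+F_y(\theta)\big).$$

**Proof.** The definitions give
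$$F_{x+y}(\theta)\le F_x(\theta)+F_y(\theta)\le c_\theta(x+y). \tag{2}$$
Theorem 1, applied to the deviations $(d(a)-\theta)^+$, shows that $\operatorname{env}$ maps the right-hand side of (2) to $F_{x+y}$. By idempotence it fixes the left-hand side, and monotonicity gives the first claim. For the second, add $\gamma\theta$ to (2). The left-hand side is then at least $R_\gamma(x+y)$ for all $\theta$. By Theorem 1 the right-hand side attains this value. ◀

Taking $y=\emptyset$ shows that $F_X$ determines the robust optimum for every budget up to $\Gamma$. Deleting a cycle from a walk lowers its profile and its robust cost, so minima over walks and over paths agree.

## 3 The size of a profile

In this section $A$ may be any ground set of $m$ elements. Fix a nonempty family $X\subseteq2^A$ and a function $g:X\to\mathbb R$, neither of which depends on $c$. Put $f(x):=c(x)+g(x)$ and $f^*:=\min_X f$. For a fixed set $A'$ of elements of positive deviation define
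$$T(A',\Gamma):=\left\{a\in A' :\ \begin{array}{l}\text{some }x\in X\text{ with }f(x)\le f^*+\kappa d(a)\text{ has}\\ a\text{ among the first }\Gamma\text{ elements of }x\cap A'\end{array}\right\}.$$
The next lemma shows that this set is small, however many near-optimal solutions there are.

▶ **Lemma 4.** *For $\kappa$-smooth lengths, $\mathbb E\,2^{|T(A',\Gamma)|/(e\Gamma)}\le11m$.*

**Proof.** We first prove that for every $A'$
$$\mathbb E\,2^{|T(A',1)|}\le11m. \tag{3}$$
List $A'$ as $a_1,\dots,a_r$ in the reverse of the fixed order, so that $\delta_j:=\kappa d(a_j)$ is non-decreasing. Condition on the lengths outside $A'$, and reveal $c(a_1),c(a_2),\dots$ one at a time.

Let $Y_0$ be the minimum of $f$ over the solutions disjoint from $A'$. For $j\ge1$ let $Y_j$ be the minimum over the solutions that contain $a_j$ and none of $a_{j+1},\dots,a_r$. Empty minima are $\infty$. Then $Y_j=c(a_j)+b_j$, where both $b_j$ and $M_j:=\min_{i<j}Y_i$ are known before $c(a_j)$ is revealed.

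Call an index $j\ge1$ with $Y_j<\infty$ *close* if $Y_j\le M_j+\delta_j$, and a *record* if $Y_j<M_j-\delta_j$. Every record is close. Let $q$ and $p$ be the probabilities that $j$ is close and that $j$ is a record, given the lengths revealed earlier. If $b_j$ and $M_j$ are finite, then (1) with $y=M_j-\delta_j-b_j$ gives $q\le2p+1/m$. Otherwise $q=p$, and the same inequality holds. Define
$$Z_j:=\begin{cases}0&\text{if $j$ is a record,}\\2&\text{if $j$ is close but not a record,}\\1&\text{otherwise.}\end{cases}$$
The conditional expectation of $Z_j$ is $1+q-2p\le1+1/m$. Hence $\mathbb E\prod_{j>i}Z_j\le e$ for each fixed $i\in\{0,\dots,r\}$.

Suppose that $a_j\in T(A',1)$, that is, $Y_j\le f^*+\delta_j$. Then $j$ is close, since $f^*\le M_j$. No later index $k$ is a record, since this would give $f^*\le Y_k<Y_j-\delta_k\le f^*$.

Let $i^*$ be the last record, or $0$ if there is none. We have shown that $|T(A',1)|$ exceeds the number of close indices after $i^*$ by at most one. Therefore
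$$2^{|T(A',1)|}\le2\prod_{j>i^*}Z_j\le2\sum_{i=0}^r\prod_{j>i}Z_j .$$
The right-hand side has expectation at most $2e(m+1)\le11m$, which proves (3).

For general $\Gamma$, let $S$ contain each element of $A'$ with probability $1/\Gamma$, independently of everything else. Fix the lengths and an element $a\in T(A',\Gamma)$ with witness $x$. At most $\Gamma-1$ elements of $x\cap A'$ precede $a$. With probability at least $\frac1\Gamma(1-\frac1\Gamma)^{\Gamma-1}\ge\frac1{e\Gamma}$, the set $S$ contains $a$ and none of these. In that case $a\in T(S,1)$. Thus
$$\frac{|T(A',\Gamma)|}{e\Gamma}\le\mathbb E_S|T(S,1)|,$$
and Jensen's inequality gives $2^{|T(A',\Gamma)|/(e\Gamma)}\le\mathbb E_S\,2^{|T(S,1)|}$. Take the expectation over the lengths and apply (3) to each $S$. ◀

From now on let
$$N:=1+\lfloor(\Gamma/\kappa)\log\hat d\rfloor,\qquad B:=1+2e\Gamma N\log(11m)=\mathcal O\!\left(\frac{\Gamma^2}{\kappa}\log m\,\log2\hat d\right).$$

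▶ **Theorem 5.** *Let the lengths be $\kappa$-smooth and let $X\subseteq2^A$ be a nonempty family that does not depend on them. Then $\mathbb E|F_X|\le B$, and $\Pr[|F_X|>B+2e\Gamma N\lambda]\le2^{-\lambda}$ for all $\lambda\ge0$.*

**Proof.** Call $a$ *critical* if $d(a)>0$ and some $x\in X$ has $a\in\operatorname{top}(x)$ and $F_x(d(a))=F_X(d(a))$. Let $Q$ be the number of critical elements. We first show that $|F_X|\le1+2Q$.

Suppose that the slope of $F_X$ rises by $k$ at some $\theta>0$. Choose $x$ with $F_x=F_X$ on an interval $[\theta-\epsilon,\theta]$. Since $F_x\ge F_X$, the slope of $F_x$ rises by at least $k$ at $\theta$. So $\operatorname{top}(x)$ has at least $k$ elements of deviation $\theta$, all of them critical. Hence the rises of the slope sum to at most $Q$. The slope starts at a non-positive value and ends at zero, so its falls also sum to at most $Q$. Each breakpoint changes the slope by at least one, and the claim follows.

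Let $\theta_i:=d_{\min}(1+\kappa/\Gamma)^i$. Since $\log(1+y)\ge y$ on $[0,1]$, the intervals $[\theta_i,\theta_{i+1})$ with $0\le i<N$ cover all positive deviations. Let $a$ be critical with witness $x$ and $d(a)\in[\theta_i,\theta_{i+1})$. All slopes lie in $[-\Gamma,0]$, so
$$F_x(\theta_i)\le F_x(d(a))+\kappa\theta_i=F_X(d(a))+\kappa\theta_i\le F_X(\theta_i)+\kappa d(a).$$
Thus $a\in T_i$, where $T_i$ is the set $T(A',\Gamma)$ for $f(x)=F_x(\theta_i)$ and $A'=\{a:d(a)>0\}$. Hence $Q\le\sum_i|T_i|$. By convexity and Lemma 4,
$$\mathbb E\,2^{Q/(e\Gamma N)}\le\frac1N\sum_{i<N}\mathbb E\,2^{|T_i|/(e\Gamma)}\le11m .$$
The two assertions follow from the inequalities of Jensen and Markov. ◀

The theorem yields a smoothed substitute for the claim of [14]. By a *dynamic program of size $\tau$* we mean a sequence of $\tau$ families that does not depend on $c$. Each is $\{\emptyset\}$, or $\{\{a\}\}$ for an element $a$, or arises from two earlier families $X,Y$ as $X\cup Y$ or as $\{x\cup y:x\in X,y\in Y\}$. In the last case all such $x$ and $y$ must be disjoint. Nominal optima are then computed with $\tau$ minima and additions.

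▶ **Corollary 6.** *For $\kappa$-smooth lengths, the robust optima of all families of a dynamic program of size $\tau$ can be computed in expected time $\mathcal O(B\tau)$.*

**Proof.** By Lemma 3 the two operations produce the profiles $\min(F_X,F_Y)$ and $\operatorname{env}(F_X+F_Y)$. Scanning the breakpoints from right to left computes either in time $\mathcal O(|F_X|+|F_Y|)$. Now apply Theorem 5. ◀

## 4 Single-source search

Fix a source $s$. Discard the arcs entering $s$ and the vertices that $s$ cannot reach. Let $F_v$ be the profile of the $(s,v)$-paths. Then $F_s=0$, and for $v\ne s$ Lemma 3 gives
$$F_v=\operatorname{env}G_v,\qquad G_v(\theta):=\min_{a=(u,v)}\big(F_u(\theta)+c_\theta(a)\big). \tag{4}$$
This system is cyclic. We solve it by lowering $\theta$ continuously, starting above $d_{\max}$, where $F_v$ is the nominal distance.

The *rate* $r_v(\theta)$ is the negative of the left derivative of $F_v$ at $\theta$. An arc $a=(u,v)$ has rate $r_a(\theta):=r_u(\theta)+1$ if $d(a)\ge\theta$, and $r_a(\theta):=r_u(\theta)$ otherwise. Its *slack* is $F_u(\theta)+c_\theta(a)-F_v(\theta)\ge0$, and it is *tight* if the slack is zero.

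▶ **Lemma 7.** *For $v\ne s$ and $\theta>0$,*
$$r_v(\theta)=\min\big(\{\Gamma\}\cup\{r_a(\theta):a\text{ enters }v\text{ and is tight at }\theta\}\big). \tag{5}$$

**Proof.** By (4),
$$F_v(\theta-\epsilon)=\min\Big(F_v(\theta)+\Gamma\epsilon,\ \min_{0\le\epsilon'\le\epsilon}\big(G_v(\theta-\epsilon')+\Gamma(\epsilon-\epsilon')\big)\Big).$$
For small $\epsilon$, arcs with positive slack at $\theta$ do not affect this minimum. A tight arc $a$ contributes $F_v(\theta)+r_a(\theta)\epsilon'+\Gamma(\epsilon-\epsilon')$. The least such value is $F_v(\theta)+\min(r_a(\theta),\Gamma)\,\epsilon$. ◀

The algorithm stores the current line of each $F_v$ and of each slack. An arc *supports* its head if its slack line is identically zero, and every vertex counts its supporting arcs. A heap holds up to two *events* per arc. One is the value $d(a)$. If the slack is positive and shrinks as $\theta$ falls, the other is the zero of the slack line.

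> **Algorithm 1: All profiles from one source.**
>
> Run Dijkstra's algorithm for $c$ and initialize lines, counters and events. While there is a positive event value, let $\theta$ be the largest one and do the following.
>
> 1. Remove all events at $\theta$ and mark their arcs.
> 2. Visit the heads $v$ of marked tight arcs once each, in order of increasing $F_v(\theta)$. Compute $r_v$ by (5). If it changes, record a breakpoint of $F_v$ and mark all arcs entering or leaving $v$.
> 3. For each marked arc, update its slack line, its slack event and the counter of its head, and unmark it.

▶ **Theorem 8.** *Algorithm 1 computes all profiles $F_v$ in time $\mathcal O\big(\log m\cdot\sum_{(u,v)\in A}(|F_u|+|F_v|)\big)$. For $\kappa$-smooth lengths the expected time is $\mathcal O(Bm\log m)$.*

**Proof.** Suppose the stored lines are correct just above some $\theta>0$. By continuity they give the correct values at $\theta$. We show that they are correct just below $\theta$ once the events at $\theta$, if any, have been processed.

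Lengths are positive, so a tight arc $(u,v)$ has $F_u(\theta)<F_v(\theta)$. We may therefore use induction in the order of step 2. When the turn of $v$ comes, an unmarked tight arc entering $v$ has no event at $\theta$, and its tail has kept its rate. Such an arc supports $v$, and its rate equals the old rate of $v$.

If no marked tight arc enters $v$, then (5) involves the same arcs and rates as just above $\theta$, so $v$ correctly keeps its line. Otherwise step 2 evaluates (5). For this it suffices to inspect the marked arcs entering $v$, since the counter then tells whether an unmarked supporting arc exists.

Thus the work is $\mathcal O(\log m)$ per marking. An arc $a=(u,v)$ is marked at $d(a)$, at the breakpoints of $F_u$ and $F_v$, and when its slack reaches zero from above. The slack is linear between consecutive values of the first two kinds, so the third kind occurs at most once per such interval. Hence $a$ is marked $\mathcal O(|F_u|+|F_v|)$ times. Theorem 5 gives the expectation. ◀

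▶ **Remark.** A path attaining $F_v(\theta)$ is recovered by backtracking in (4). Find an arc $a=(u,v)$ and a value $\theta'\ge\theta$ that attain the minimum, and continue from $(u,\theta')$.

## 5 Preprocessing

An *elimination forest* of $D$ is a rooted forest on $V$ in which every arc joins a vertex to one of its ancestors or descendants. Its depth $h$ is the largest number of vertices on a path from a root to a leaf. Recursive separators give $h=\mathcal O(k\log n)$ for treewidth $k$ and $h=\mathcal O(\sqrt n)$ for planar graphs. Such hierarchies are also used for road networks [7]. Nominal distances can be read from labels of $\mathcal O(h)$ numbers in time $\mathcal O(h)$.

▶ **Theorem 9.** *Let the lengths be $\kappa$-smooth, and let an elimination forest of depth $h$ be given that does not depend on them. In expected time $\mathcal O(hBm\log m)$ one can assign to every vertex a label of $\mathcal O(hB)$ numbers in expectation, with the following property. For any $s,t\in V$ and any budget $\gamma\le\Gamma$, the exact robust distance is computed from the labels of $s$ and $t$ in expected time $\mathcal O(hB)$.*

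**Proof.** Count every vertex as its own ancestor and descendant. Let $D_w$ be the subgraph induced by the descendants of $w$. For each ancestor $w$ of $v$, the label of $v$ holds the profiles $F^w_{v\to w}$ and $F^w_{w\to v}$ of the $(v,w)$-paths and the $(w,v)$-paths in $D_w$. The profile is $\infty$ if no such path exists. Theorem 5 bounds the label size.

We compute these profiles by running Algorithm 1 from $w$ in $D_w$ and in its reverse. Each vertex and each arc belongs to at most $h$ of the graphs $D_w$. Theorem 8 therefore bounds the preprocessing time.

A query returns
$$\min_w\ \min_{\theta\ge0}\ \big(\gamma\theta+F^w_{s\to w}(\theta)+F^w_{w\to t}(\theta)\big),$$
where $w$ ranges over the common ancestors of $s$ and $t$. Merging lists of breakpoints evaluates this in time linear in the two labels. By Lemma 3 the result is the least cost $R_\gamma$ of a walk made of an $(s,w)$-path and a $(w,t)$-path in some $D_w$. It is therefore at least the robust distance. Conversely, every $(s,t)$-path contains a vertex that is an ancestor of all its vertices, so the path is one of these walks. ◀

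By the tail bound of Theorem 5 with $\lambda=\mathcal O(\log m)$, the bounds on label size and query time hold for all vertices simultaneously with probability at least $1-1/m$.

The assumption on the noise cannot be dropped.

▶ **Theorem 10.** *Let $\Gamma=1$ and $k\ge3$. Consider any scheme that labels vertices with bit strings so that two labels determine the robust distance up to an additive error of $1/(16k)$. In each of the following settings there is a star with parallel arcs, deviations in $[1/2,1]$ and base lengths in $[1,2]$ on which, with probability at least $1/2$, some label has at least $k/2-1$ bits:*

1. *no noise, with $m=\mathcal O(k^2)$;*
2. *the noise of Lemma 2 with $\rho=1$ and $\sigma=\Theta(1/(k\sqrt{\log k}))$, with $m=\mathcal O(k^2)$;*
3. *independent additive noise uniform on $[0,1]$, with $m=\mathcal O(k^3\log k)$.*

The proof is in Appendix B. A star has $h=2$, and at this accuracy each number in a label needs only $\mathcal O(\log k)$ bits. So the factor $1/\sigma$ in Theorem 9 is optimal up to logarithms. Without noise the labels can need $\Omega(\sqrt m)$ bits. With uniform noise of constant width they can still need $\Omega((m/\log m)^{1/3})$ bits.

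## 6 Divide and Conquer for several budgets

Now let $X\subseteq2^A$ be any fixed nonempty family, accessible only through a solver for the nominal problem. The ground set is partitioned into classes $A_1,\dots,A_K$ with integer budgets $1\le\Gamma_k\le\Gamma$. Let $H_k(x)$ be the sum of the $\Gamma_k$ largest deviations in $x\cap A_k$. We minimize $f(x):=c(x)+\sum_kH_k(x)$ and write $f^*$ for the optimum.

▶ **Theorem 11.** *There is an exact algorithm that, for $\kappa$-smooth lengths, solves in expectation at most*
$$\Big(C\,\Gamma\log m\cdot\big(K\kappa^{-1}\log2\hat d+\log m\big)\Big)^K$$
*nominal problems, where $C$ is an absolute constant. All of them have costs between $c$ and $c+d$.*

**Proof.** Consider one class $A_k$. Number its elements $1,2,\dots$ in the fixed order, with deviations $d_1\ge d_2\ge\cdots$, and append a dummy position of deviation $0$. The *leading* elements of $x$ are its first $\Gamma_k$ elements in this class. Its *pivot* is the position of the $\Gamma_k$-th of them, or the dummy if there are fewer. For an interval $I=[i,j]$ of positions put
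$$L_I(x):=\Gamma_kd_j+\sum_{p\in x\cap A_k,\ p<i}(d_p-d_j).$$
This affine function of $x$ has three properties.

(a) *If the pivot of $x$ lies in $I$, then $L_I(x)\le H_k(x)$.* All elements of $x$ before $i$ are leading. Each remaining one of the $\Gamma_k$ slots contributes at least $d_j$ to $H_k(x)$, where $d_j=0$ if the pivot is the dummy.

(b) *Always $H_k(x)\le L_I(x)+\Gamma_k(d_i-d_j)$.* This follows from Theorem 1 with $\theta=d_i$.

(c) *If $H_k(x)>L_I(x)$, then $I$ contains a leading element of $x$ of positive deviation.* Indeed, $H_k(x)\le\Gamma_kd_j+\sum_{p\text{ leading}}(d_p-d_j)^+$. Without such an element only positions $p<i$ contribute, and the right-hand side is at most $L_I(x)$.

A *box* is a product $I_1\times\dots\times I_K$ of one interval per class. Its *value* is $\min_x\,(c(x)+\sum_kL_{I_k}(x))$, which is one nominal problem. The algorithm maintains a partition of all pivot tuples into boxes, starting from a single box.

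In each step it takes a box of least value $\mu$, with minimizer $x$. By (a) we have $\mu\le f^*$. If $f(x)\le\mu$, then $x$ is optimal and is returned. Otherwise the algorithm picks $k$ maximizing $H_k(x)-L_{I_k}(x)$. This maximum is positive, so by (b) $I_k$ has at least two positions. The box is split by halving $I_k$. There are finitely many boxes, so the algorithm terminates.

Suppose $I_k=[i,j]$ is halved. By (b) and the choice of $k$,
$$f(x)\le f^*+K\Gamma(d_i-d_j).$$
Let $T_k:=T(\{a\in A_k:d(a)>0\},\Gamma_k)$ for the function $f$. If $K\Gamma(d_i-d_j)\le\kappa d_j$, then the element given by (c) belongs to $T_k$. Otherwise $d_i>(1+\kappa/(K\Gamma))\,d_j$. Among pairwise disjoint intervals, at most $1+(K\Gamma/\kappa)\log\hat d$ are of this second kind, since at most one has $d_i>d_j=0$.

The intervals of class $k$ come from a fixed binary tree of depth $\mathcal O(\log m)$, and those of equal depth are disjoint. So the number of distinct intervals of class $k$ that are ever halved is
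$$S_k=\mathcal O\big(\log m\cdot(K\Gamma\kappa^{-1}\log2\hat d+|T_k|)\big).$$
At most $\prod_k(1+2S_k)$ boxes are created. Lemma 4 gives $\Pr[|T_k|>e\Gamma(\log(11m)+\lambda)]\le2^{-\lambda}$, and hence $(\mathbb E|T_k|^K)^{1/K}=\mathcal O(\Gamma(\log m+K))$. Hölder's inequality completes the proof. ◀

## 7 Search pruning

We return to one budget and a single pair $s\ne t$, where $t$ is reachable from $s$. Here a density bound suffices. The idea is to refine a grid of thresholds while shrinking the graph at the same rate.

▶ **Theorem 12.** *Let the deviations lie in $[0,1]$, and let the lengths be independent and positive with densities at most $\phi$. Then a robust shortest $(s,t)$-path can be computed in expected time $\mathcal O((1+\Gamma\phi)\,m\log^2m)$.*

**Proof.** Let $A_0$ be the set of arcs on $(s,t)$-walks, and let $L:=\lceil\log m\rceil$. In round $\ell=0,\dots,L$ put $\delta_\ell:=\Gamma2^{-\ell}$. For each $a\in A_\ell$ compute
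$$W(a):=\min\big(\Gamma\theta+c_\theta(Q)\big),$$
where $\theta$ ranges over the multiples of $2^{-\ell}$ in $[0,1]$ and $Q$ over the $(s,t)$-walks in $A_\ell$ that use $a$. Then set
$$A_{\ell+1}:=\{a\in A_\ell:\ W(a)\le\min W+\delta_\ell\}.$$
After the last round, solve the nominal problem on $A_{L+1}$ for every $\theta\in\Theta$.

*Correctness.* Let $P^*$ be a robust shortest path, of cost $R^*$. By Theorem 1 all values $W(a)$ are at least $R^*$. Suppose $P^*\subseteq A_\ell$. Rounding its optimal threshold up to the grid gives $W(a)\le R^*+\delta_\ell$ for all $a\in P^*$. So $P^*$ survives every round, and the final step finds an optimum.

*Surviving arcs.* Let $k_\ell:=|A_\ell\setminus P^*|$ and consider $a\in A_{\ell+1}\setminus P^*$. This arc lies on a walk $Q$ with $\Gamma\theta+c_\theta(Q)\le R^*+2\delta_\ell$. Delete cycles from $Q$ to obtain a path $P$.

If $a\notin P$, then $R^*+c(a)\le\Gamma\theta+c_\theta(Q)$, so $c(a)\le2\delta_\ell$. This has probability at most $2\phi\delta_\ell$.

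If $a\in P$, write $\alpha+c(a)$ for the least robust cost of an $(s,t)$-path of $D$ through $a$, and $\beta$ for that of a path avoiding $a$. Neither $\alpha$ nor $\beta$ depends on $c(a)$. Since $a\notin P^*$ we have $\beta=R^*$, and therefore $\beta\le\alpha+c(a)\le\beta+2\delta_\ell$. This also has probability at most $2\phi\delta_\ell$. Summing over all arcs,
$$\mathbb E\,k_{\ell+1}\le4\phi\Gamma m\,2^{-\ell}. \tag{6}$$

*Running time.* Every arc of $A_\ell$ lies on an $(s,t)$-walk within $A_\ell$, because all arcs of a witnessing walk survive together. Suppress the vertices other than $s$ and $t$ that have exactly one entering and one leaving arc in $A_\ell$. This groups the arcs into chains. There are at most $3k_\ell+1$ chains, since $P^*$ is cut only at endpoints of the other $k_\ell$ arcs. The function $W$ is constant on each chain.

Sort the deviations once. A sweep through them yields the lengths of all chains at all grid values in time $\mathcal O(m+2^\ell(k_\ell+1))$. One forward and one backward Dijkstra search per grid value on the contracted graph then yield $W$. Round $\ell$ thus takes time $\mathcal O(m+2^\ell(k_\ell+1)\log m)$. In the same way the final step takes time $\mathcal O(m(k_{L+1}+1)\log m)$. By (6) and $k_0\le m$, each of these $L+2$ terms has expectation $\mathcal O((1+\Gamma\phi)m\log m)$. ◀

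## 8 Conclusion

Profiles restore the optimal substructure that robust shortest paths lack. Under Gaussian noise of relative size $\sigma$, with deviations at most $\rho$ times the base lengths, their expected size is $\tilde{\mathcal O}(\Gamma^2\rho/\sigma)$. This factor replaces $|\Theta|$ in single-source search, dynamic programming and separator-based preprocessing. For a single pair, a bound on the densities suffices.

The results do not improve the worst case, and they lose their force for large budgets or very weak noise. They are asymptotic, and we have not tested the algorithms experimentally. Since Algorithm 1 is output-sensitive, measuring profile sizes on road networks is the natural next step. We also leave open whether the factor $\Gamma^2$ can be lowered for families of paths.

## A Proofs

**Proof of Lemma 2.** Let $\Phi$ be the standard normal distribution function and $\epsilon:=2/(3(z+1))$. Since $2\kappa d(a)\le\epsilon\sigma\bar c(a)$, the shift in (1) is at most $\epsilon$ in units of $\xi_a$.

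The function $\Phi'/\Phi$ is decreasing. By the usual bound on the Mills ratio, its value at $-z$ is at most $z+1/z\le z+1$. For $u\ge-z$ we therefore have $\Phi(u+\epsilon)\le e^{2/3}\Phi(u)\le2\Phi(u)$. For $u<-z$ we have $\Phi(u+\epsilon)\le\Phi(-z+\epsilon)\le2\Phi(-z)$. Moreover $\Phi(-z)\le\frac12e^{-z^2/2}=1/(4m)$. So for all $u$
$$\Phi(u+\epsilon)\le2\Phi(u)+\frac1{2m}.$$
Conditioning on positivity replaces $\Phi$ by $\Psi:=(\Phi-q)^+/(1-q)$, where $q:=\Phi(-1/\sigma)\le1/(4m)$. Hence
$$\Psi(u+\epsilon)\le2\Psi(u)+\frac{q+1/(2m)}{1-q}\le2\Psi(u)+\frac1m .$$
Since $\Psi$ is continuous, (1) follows. ◀

## B A lower bound for robust distance labels

The construction pairs two arcs through complementary lengths. A similar device appears in lower bounds for partially dynamic shortest paths (see [17]).

**Proof of Theorem 10.** For $1\le i\le k$, an arc of *type $i$* has deviation $\theta_i:=(k+i)/(2k)$ and base length $2-\theta_i/2$. Given a matrix $M\in\{0,1\}^{k\times k}$, take a center $w$ and leaves $u_1,\dots,u_k,v_1,\dots,v_k$. Add an arc $(u_i,w)$ of type $i$ for each $i$, and an arc $(w,v_j)$ of type $i$ whenever $M_{ij}=1$. To avoid isolated vertices, also add an arc $(v_j,w)$ of type $1$ for each $j$. There are at most $k^2+2k\le2k^2$ arcs.

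A $(u_i,v_j)$-path whose second arc has type $i'$ has robust cost
$$4-\frac{\theta_i+\theta_{i'}}2+\max(\theta_i,\theta_{i'})=4+\frac{|i-i'|}{4k}.$$
Call an outcome of the noise *good* if it changes every length by less than $1/(32k)$. For a good outcome, the distance decoded from the labels of $u_i$ and $v_j$ is below $4+1/(8k)$ exactly when $M_{ij}=1$. So the $2k$ leaf labels determine $M$.

There are fewer than $2^{k^2}$ tuples of $2k$ strings of length below $k/2-1$. Hence for some $M$, every good outcome produces a label of at least $k/2-1$ bits. It remains to show that outcomes are good with probability at least $1/2$.

In setting 1 this is trivial.

In setting 2 let $y:=\sqrt{2\ln(4k^2)}$ and $\sigma:=1/(64ky)$. The outcome is good if all $|\xi_a|<y$. Each arc violates this with probability at most $e^{-y^2/2}=1/(4k^2)$, and conditioning on positivity only lowers that probability.

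In setting 3 replace each arc by $\lceil32k\ln(4k^2)\rceil$ parallel copies before adding the noise. Only the shortest copy matters, so we apply the definition of a good outcome to these. The noise on a shortest copy is at least $1/(32k)$ with probability at most $1/(4k^2)$.

In both cases a union bound over the at most $2k^2$ original arcs completes the proof. ◀
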